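# A Short Regret Analysis for Branching Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Gofer, Cesa-Bianchi, Gentile and Mansour (2013), a first-order regret bound for a pool of experts that grows by approximate cloning. The algorithm, its learning rate and all constants are unchanged, and two complexity measures in the bound are replaced by ones that are never larger. The proof multiplies the update rule along the ancestry of the best expert and uses the fact that a probability is at most one. The same approach, with one application of Jensen's inequality, proves their bandit theorem.

**Keywords:** Regret Minimization, Hedge Algorithm, Branching Experts.

## 1. Introduction

In decision-theoretic online learning, a learner repeatedly picks a distribution $\boldsymbol p_t$ over $N$ experts, sees their losses $\boldsymbol\ell_t\in[0,1]^N$, and pays $\widehat\ell_t=\boldsymbol p_t\cdot\boldsymbol\ell_t$. Its regret $R_T=\widehat L_T-L_T^*$ compares its total loss with that of the best expert. Given a bound $L'\ge L_T^*$, the Hedge algorithm of Freund and Schapire (1997) guarantees $R_T\le\ln N+\sqrt{2L'\ln N}$.

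Gofer et al. (2013) extended this guarantee to experts that split over time into approximate clones. Their Theorem 3 concerns a variant of Hedge called $\mathrm{Hed}_C$, and replaces $N$ by a product of branching factors along the path to the best expert. Their bounds for few leading experts and for clustered experts are derived from it. The original proof has three parts: a potential bound for algorithms with "partial restarts", an inductive lower bound on the weights, and a tuning calculation.

We prove the theorem directly from the update rule, with no auxiliary lemmas. Compared with the analysis of ordinary Hedge, only two observations are added. The children of an expert never weigh more in total than their parent did, and the denominator in the update is at most the number of its terms times the largest term.

We then treat the bandit setting in the same way. This yields a complete proof of Theorem 12 of Gofer et al. (2013), whose original proof refers to another paper for several steps.

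## 2. Branching experts with full information

We use the model and notation of Gofer et al. (2013). Initially there is $N_0=1$ expert.

**For each round** $t=1,\dots,T$:

1. For every $i\le N_{t-1}$ the adversary announces a set $C(i,t)$ of *children*, consisting of $i$ and its new clones, if any. These sets partition $\{1,\dots,N_t\}$. Each new expert $j$ comes with a cumulative loss $L_{j,t-2}$ and a last loss $\ell_{j,t-1}\in[0,1]$.
2. The learner picks a distribution $\boldsymbol p_t$ on the $N_t$ experts.
3. The losses $\boldsymbol\ell_t\in[0,1]^{N_t}$ are announced, and the learner pays $\widehat\ell_t=\boldsymbol p_t\cdot\boldsymbol\ell_t$.

For old and new experts alike, $L_{j,t}=L_{j,t-1}+\ell_{j,t}$, and $L_{j,t}=\ell_{j,t}=0$ when $t\le0$. An expert *splits* if it has more than one child, and $d_T$ counts the rounds in $2,\dots,T$ that contain a split. The inaccuracy of cloning is measured by
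$$\alpha_{i,t}=\max\big\{|L_{j,t-1}-L_{k,t-1}| : j,k\in C(i,t+1)\big\}.$$

Let $m(T)$ be the first expert attaining $L_T^*=\min_{j\le N_T}L_{j,T}$. Let $i_1,\dots,i_T=m(T)$ be its ancestry, so that $i_{t+1}\in C(i_t,t+1)$. We append a round $T+1$ without splits and set $i_{T+1}=i_T$. With $c_t=|C(i_t,t+1)|$, the original bound is expressed through
$$\mathcal A_{T+1}=\sum_{t=1}^T\alpha_{i_t,t},\qquad \Pi_{T+1}=N_1\prod_{t=1}^T\max\{1,2c_t-2\}.$$
Allowing splits in the appended round would leave the regret unchanged and could only enlarge the original bounds.

## 3. Related work

The closest work is Gofer et al. (2013), to which the model, both algorithms and the original bounds are due. Our estimates (4) and (5) are one-round counterparts of their Lemmas 1 and 2.

The tools we use are standard. Following the log-probability of a comparator is the relative entropy method of Kivinen and Warmuth (1997). Cesa-Bianchi et al. (2012) apply it to weight sharing, including bounds for small losses. Bounding a mixture from below by one path is familiar from Markov priors on expert sequences (Vovk, 1999; Koolen and de Rooij, 2008). The form of the learning rate comes from Freund and Schapire (1997). We take the use of Jensen's inequality for decreasing learning rates from Chernov and Zhdanov (2010) and Chernov (2010). Our contribution is the shorter derivation and the sharper statement it produces.

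Later work on growing pools analyzes other algorithms. Mourtada and Maillard (2017) consider exp-concave losses without a tree structure. Cohen and Mannor (2017) restart from uniform weights whenever the pool grows. Wu et al. (2021) handle adversarial and stochastic branching experts with a single algorithm. The mass tree algorithm (Cohen-Addad et al., 2021; Gogate et al., 2026, Theorem D.10) divides a parent's weight equally among its children, whereas $\mathrm{Hed}_C$ takes their different loss histories into account. We know of no later proof that simplifies the bound for $\mathrm{Hed}_C$ with approximate clones.

## 4. Analyzing Hedge in the branching setup

The algorithm $\mathrm{Hed}_C$ starts with equal weights on the $N_1$ experts of the first round. After round $t$, it shares the weight of expert $i$ among the children $j\in C(i,t+1)$ in proportion to $e^{-\eta L_{j,t-1}}$. It then multiplies the weight of $j$ by $e^{-\eta\ell_{j,t}}$, and plays the normalized weights. Thus $\boldsymbol p_1$ is uniform, and for $j\in C(i,t+1)$,
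$$p_{j,t+1}=p_{i,t}\,\frac{b_{j,t}}{Z_t},\qquad\text{where}\quad b_{j,t}=\frac{e^{-\eta L_{j,t}}}{\sum_{k\in C(i,t+1)}e^{-\eta L_{k,t-1}}}\tag{1}$$
and $Z_t$ is the normalizing constant.

Let $\delta_t=\sum_{i:\,|C(i,t+1)|>1}p_{i,t}\ell_{i,t}$ be the loss that the learner incurs on experts that are about to split. Define
$$D_T=\sum_{t=1}^T\delta_t,\qquad P_T=N_1\prod_{t=1}^Tc_t.$$

**Theorem 1** *Let $\mathcal L'>0$ and $\Pi'$ satisfy $\mathcal L'\ge L_T^*+\mathcal A_{T+1}$ and $\Pi'\ge P_T$. Then $\mathrm{Hed}_C$ with $\eta=\ln\big(1+\sqrt{(2\ln\Pi')/\mathcal L'}\big)$ has regret*
$$R_T\le D_T+\mathcal A_{T+1}+\ln\Pi'+\sqrt{2\mathcal L'\ln\Pi'}.$$

Theorem 3 of Gofer et al. (2013) is this statement with $d_T$ in place of $D_T$ and $\Pi_{T+1}$ in place of $P_T$. It follows at once. Indeed, $D_T\le d_T$ because $\delta_t\le1$, and $\delta_t=0$ unless round $t+1$ contains a split. Also $P_T\le\Pi_{T+1}$, because $c\le\max\{1,2c-2\}$ for every integer $c\ge1$.

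The proof, in Appendix A, bounds the two factors $Z_t$ and $b_{j,t}$ in (1) and multiplies over $t$. Partial restarts and their intermediate distributions play no role, since the experts that split contribute nonnegative terms that we discard. The inductive weight bound and its subsequent relaxation to $2c_t-2$ are replaced by a telescoping sum. Claim 3 in Appendix B shows that the price of discarding, the term $D_T$, cannot be removed for this algorithm.

## 5. Branching experts in the bandit setting

Now the learner draws $I_t\sim\boldsymbol p_t$, and pays and observes only $\ell_{I_t,t}$. As in Gofer et al. (2013), the adversary is oblivious and cloning is perfect: $L_{j,t}=L_{i,t}$ for $j\in C(i,t+1)$. Consequently $L_T^*=\sum_{t=1}^T\ell_{i_t,t}$.

Their algorithm Exp3.C plays $p_{i,t}\propto\exp(-\eta_t\widetilde L_{i,t-1})$. Here $\widetilde L_{i,0}=0$, and for $j\in C(i,t+1)$,
$$\widetilde L_{j,t}=\widetilde L_{i,t-1}+\widetilde\ell_{i,t}+\frac{\ln|C(i,t+1)|}{\eta_t},\qquad \widetilde\ell_{i,t}=\frac{\ell_{i,t}}{p_{i,t}}\,\mathbb I\{I_t=i\}.$$

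**Theorem 2** (Gofer et al., 2013, Theorem 12) *Suppose that each $\eta_t$ is determined by $t$ and $N_t$, and that $\eta_1\ge\dots\ge\eta_T>0$. Then Exp3.C satisfies*
$$\mathbb E\,R_T\le\frac12\sum_{t=1}^TN_t\eta_t+\sum_{t=1}^T\frac1{\eta_t}\ln\frac{N_tc_t}{N_{t+1}}+\frac{\ln N_{T+1}}{\eta_T}.\tag{2}$$
*In particular, for $\eta_t=\sqrt{\ln(eN_t)/(tN_t)}$,*
$$\mathbb E\,R_T\le2\sqrt{TN_T\ln(eN_T)}\left(1+\frac{\ln\prod_{t=1}^Tc_t}{2\ln(eN_T)}\right).\tag{3}$$

The original proof adapts Theorem 3.1 of Bubeck and Cesa-Bianchi (2012). It introduces a potential indexed by the learning rate and needs the sign of its derivative. We again follow the probability of the best expert's ancestor, and no differentiation of a potential is required.

## Appendix A. Proofs

**Proof of Theorem 1:** If $\Pi'=1$, there is only one expert and $R_T=0$. So assume $\nu=\ln\Pi'>0$, and let $\gamma=1-e^{-\eta}$. Then
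$$-\ln Z_t\ \ge\ 1-Z_t\ =\ \sum_{i=1}^{N_t}p_{i,t}\Big(1-\sum_{j\in C(i,t+1)}b_{j,t}\Big)\ \ge\ \gamma\,(\widehat\ell_t-\delta_t).\tag{4}$$
Indeed, every bracket is nonnegative because $L_{j,t}\ge L_{j,t-1}$. If $i$ does not split, its bracket is $1-e^{-\eta\ell_{i,t}}$, which is at least $\gamma\ell_{i,t}$ by concavity.

Each of the $c_t$ terms in the denominator of $b_{i_{t+1},t}$ is at most $e^{-\eta(L_{i_t,t-1}-\alpha_{i_t,t})}$, since $i_t\in C(i_t,t+1)$. Hence
$$-\ln b_{i_{t+1},t}\le\eta\big(L_{i_{t+1},t}-L_{i_t,t-1}+\alpha_{i_t,t}\big)+\ln c_t.\tag{5}$$

Multiplying (1) along the path gives $\prod_{t=1}^T(b_{i_{t+1},t}/Z_t)=N_1\,p_{i_{T+1},T+1}\le N_1$. Take logarithms and insert (4) and (5). The cumulative losses telescope to $L_T^*$, leaving
$$\gamma\,(\widehat L_T-D_T)\le\eta\,(L_T^*+\mathcal A_{T+1})+\ln P_T.\tag{6}$$

Finally, $e^\eta=1+\varepsilon$ with $\varepsilon=\sqrt{2\nu/\mathcal L'}$. Thus $e^\eta\gamma=\varepsilon$ and $e^\eta\eta=\varepsilon+h$, where $h=\int_0^\varepsilon\ln(1+x)\,dx$ lies between $0$ and $\varepsilon^2/2=\nu/\mathcal L'$. Multiplying (6) by $e^\eta/\varepsilon$ yields
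$$R_T-D_T-\mathcal A_{T+1}\le\frac{h\mathcal L'+(1+\varepsilon)\nu}{\varepsilon}\le\nu+\frac{2\nu}{\varepsilon}=\nu+\sqrt{2\mathcal L'\nu}.\qquad\blacksquare$$

**Proof of Theorem 2:** Set $\eta_{T+1}=\eta_T$ and $\psi_t=\eta_t^{-1}\ln(N_t\,p_{i_t,t})$. Then $\psi_1=0$ and $\psi_{T+1}\le(\ln N_{T+1})/\eta_T$.

Fix $t$, write $n=N_{t+1}$, and let $\boldsymbol q$ be the distribution that would be played next if the rate stayed at $\eta_t$. For $j\in C(i,t+1)$,
$$q_j=\frac{p_{i,t}\,e^{-\eta_t\widetilde\ell_{i,t}}}{|C(i,t+1)|\,Z_t},\qquad\text{where now}\quad Z_t=\sum_{i=1}^{N_t}p_{i,t}\,e^{-\eta_t\widetilde\ell_{i,t}}.$$
Since $1-e^{-x}\ge x-x^2/2$ for $x\ge0$,
$$-\ln Z_t\ge1-Z_t\ge\eta_t\ell_{I_t,t}-\frac{\eta_t^2}{2p_{I_t,t}}.$$

The distribution actually played is $p_{j,t+1}\propto q_j^{\,r}$, where $r=\eta_{t+1}/\eta_t\in(0,1]$. Jensen's inequality gives $\frac1n\sum_k(nq_k)^r\le1$, and hence $n\,p_{j,t+1}\ge(nq_j)^r$. Taking $j=i_{t+1}$, we obtain
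$$\psi_{t+1}\ \ge\ \frac{\ln(nq_{i_{t+1}})}{\eta_t}\ \ge\ \psi_t+\ell_{I_t,t}-\widetilde\ell_{i_t,t}-\frac{\eta_t}{2p_{I_t,t}}-\frac1{\eta_t}\ln\frac{N_tc_t}{N_{t+1}}.$$
The tree, the path and the rates are deterministic because the adversary is oblivious. Conditionally on the past, $\widetilde\ell_{i_t,t}$ has mean $\ell_{i_t,t}$ and $1/p_{I_t,t}$ has mean $N_t$. Summing over $t$ and taking expectations proves (2).

The rates used in (3) are nonincreasing, since $\ln(ek)/k$ decreases for $k\ge1$. The first and last terms of (2) are each at most $\sqrt{TN_T\ln(eN_T)}$, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $N_{T+1}=N_T$. The middle term is at most $\eta_T^{-1}\ln\prod_tc_t$, using $N_t\le N_{t+1}$. Adding these three bounds gives (3). $\blacksquare$

## Appendix B. An additional claim

**Claim 3** *For every $T\ge1$ there is a game with $L_T^*=\mathcal A_{T+1}=0$ and $P_T=\Pi_{T+1}=2$ in which $\mathrm{Hed}_C$ has regret at least $T/3$ for every $\eta>0$.*

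**Proof** Take $N_1=2$, with both initial weights equal to $1$. Expert 1 never splits and always has loss $0$, so $m(T)=1$ and its weight remains $1$. Every other expert present in a round has loss $1$. After each round $t<T$, each such expert $i$ acquires $2T$ clones $j$ with $L_{j,t-1}=L_{i,t-1}$ and $\ell_{j,t}=0$.

These clones retain a fraction $1-\frac1{2T+1}$ of their parent's weight. The experts other than expert 1 therefore always have total weight at least $\big(1-\frac1{2T+1}\big)^T\ge\frac12$. The learner thus pays at least $1/3$ in every round. $\blacksquare$
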